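\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newcommand{\SPACING}{\textsc{Spacing}}

\title{Flashcard Schedules: Limit Shapes for Polynomial Depths and
Sharp Asymptotic Spacing of the Slow Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A flashcard schedule shows the top card of a deck and, after its $k$th view,
reinserts it at position $p_k$. First, we prove that the view counts have a
limit shape whenever $p_k$ is nondecreasing and regularly varying with positive
index, and we determine the asymptotic rate at which new cards appear. Then, for
the slow schedule $p_k=k+1$, we find the asymptotic length of every individual
gap between views. The longest $k$th gap has length $(\kappa+o(1))k$, where
$\kappa<2$ is given by a differential equation. Hence the bound $2k$ conjectured
by Novikoff, Kleinberg and Strogatz holds with at most finitely many exceptions,
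and its constant is not optimal. We also obtain the convergence to a limit curve
conjectured by Lewis and Li.
\end{abstract}

\section{Introduction}

A review program must decide at every step whether to show a new item or an old
one. In the model of Novikoff, Kleinberg and Strogatz~\cite{nks}, a learner
specifies a window $[a_k,b_k]$ for the $k$th gap between views of each item.
Narodytska, Sko\v{c}ovsk\'y and Walsh~\cite{nsw} turned this requirement into the
global \SPACING\ constraint and showed that it is NP-hard to propagate. Their
tractable cases bound the number of items or make the schedule periodic. Neither
fits a learner who keeps meeting new material, so it is natural to ask what
spacing can be guaranteed without any search.

The basic rule of this kind is the flashcard schedule~\cite{nks}: show the top
card and, if this is its $k$th view, put it back at position $p_k$. For the
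\emph{slow} schedule $p_k=k+1$, the $k$th gap is known to be at most about $k^2$,
and it was conjectured in~\cite{nks} to be at most $2k$. Lewis and Li~\cite{ll}
proved that the first card has its $n$th view at a time between $n^2/2$ and
$n^2$. They conjectured that this time is asymptotic to $cn^2$ with
$c\approx0.85$, that the rescaled view counts approach a curve, and that every
card catches up with the first one (their Conjectures 3.7, 4.5 and 3.5).
Nishimura~\cite{ni} replaced the deck by a uniformly random admissible one and
derived a differential equation for the curve heuristically. He suggested that
all linear $p_k$ and all initial decks give the same curve.\footnote{In~\cite{ni}
the bound $2k$ is attributed to Lewis and Li. However, they list it as open
(Conjecture~3.8 in the arXiv version of~\cite{ll}, whose numbering we follow).}

We prove two main results. Theorem~\ref{t:shape} gives the limit curve and the
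learning rate for every nondecreasing sequence $p_k$ that is regularly varying
with index $\alpha>0$. Both are governed by a profile that depends only on
$\alpha$. Theorem~\ref{t:gaps} gives the length of the $k$th gap of every card in
the slow schedule, up to a uniform error $o(k)$. This lowers the quadratic bound
to a linear one with the optimal constant $\kappa<2$.

Section 2 gives the background and Section 3 an exact counting identity.
Sections 4 and 5 construct the limit shape and prove convergence to it.
Sections 6, 7 and 8 analyse the slow schedule on the scale of a single gap, and
Section 9 applies this analysis to spacing constraints.

\section{Background}

\subsection{Spacing Constraints}

A \emph{schedule} shows one card at each time $t=1,2,\ldots$. We write $T_i(k)$
for the time of the $k$th view of card $i$. \emph{Gap $k$ of card $i$} is the
time interval $(T_i(k),T_i(k+1)]$. The infinite version of \SPACING\ requires its
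length to lie in $[a_k,b_k]$ for all $i$ and $k$.

\subsection{Flashcard Schedules}

Let $p_1\le p_2\le\cdots$ be an unbounded sequence of positive integers. The deck
starts in the order $1,2,3,\ldots$ and evolves by the rule above. Every card is
viewed infinitely often~\cite[Theorem 5.1]{ll}. Card $i$ is \emph{older} than
card $j$ if $i<j$. The \emph{count} $c_i(t)$ is the number of views of $i$ at
times up to and including $t$. We write $N(t)$ for the number of cards with
positive count, and $G_i(t)=\sum_{j\le i}c_j(t)$.

The sequence $p$ is \emph{regularly varying with index $\alpha$} if
$p_{\lceil sR\rceil}/p_R\to s^\alpha$ as $R\to\infty$, for every $s>0$. By
monotonicity, the convergence is uniform for bounded $s$ when $\alpha>0$.

\subsection{Equidistribution}

Let $e(\theta)=\exp(2\pi\mathrm{i}\theta)$, and let $\{\theta\}$ be the
fractional part. Real numbers $\theta_l$ that depend on a parameter $R\to\infty$
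are \emph{equidistributed on $[a,b]$} if
$\sum_{a'R<l\le b'R}e(h\theta_l)=o(R)$ for all integers $h\ne0$ and all
$[a',b']\subseteq[a,b]$. By Weyl's criterion, the average over such a range of
any Riemann integrable 1-periodic function of $\theta_l$ then tends to its
integral. We use a qualitative form of the Kusmin--Landau inequality.

\begin{lemma}\label{l:equi}
Let $\psi$ be continuous and strictly monotone on $[a,b]$. Suppose that
$\theta_{l+1}-\theta_l=\psi(l/R)+o(1)$ uniformly for all but $o(R)$ values
$l\in[aR,bR]$. Then the $\theta_l$ are equidistributed on $[a,b]$.
\end{lemma}

\begin{proof}
The function $h\psi$ is an integer at finitely many points. Discard arbitrarily
short intervals around them. For all but $o(R)$ of the remaining $l$,
\[
e(h\theta_l)=\frac{e(h\theta_{l+1})-e(h\theta_l)}{e(h\psi(l/R))-1}+o(1).
\]
Approximate $1/(e(h\psi)-1)$ uniformly by a step function. On each step the sum
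telescopes. \qed
\end{proof}

\section{The Counting Identity}

A gap becomes easy to measure once the views of newer cards are deleted from it.
Parts (a) and (b) below are essentially in~\cite{nks,ll}. Part (c) is an exact
counterpart of the drawing probabilities postulated in~\cite{ni}.

\begin{lemma}\label{l:count}
\begin{enumerate}
\item[(a)] If $i<j$, then $T_i(k)<T_j(k)$ for all $k$.
\item[(b)] If $i<j$ and $j$ has been seen before a gap of $i$ begins, then $j$ is
viewed in that gap.
\item[(c)] The number $Q_i(k)=G_i(T_i(k+1))-G_i(T_i(k))$ lies in $[1,i]$, and
\[
Q_i(k)=p_k+i-N(T_i(k+1)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Cards that are not viewed keep their relative order and never move backwards.
Hence a card of count $l\ge1$ is at position at most $p_l$. After its $k$th view,
a card is therefore behind every other card of count between $1$ and $k$. So
whenever $j$ catches up with $i$, card $i$ is viewed again before $j$. Together
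with the initial order this gives (a), and then (b).

The other cards viewed in gap $k$ of $i$ are exactly the $p_k-1$ cards in front
of it. By (b), exactly $N(T_i(k+1))-i$ of them are newer than $i$. By (b) again,
no older card is viewed twice in the gap. Adding the view of $i$ itself
gives~(c). \qed
\end{proof}

In particular, $N(T_1(k+1))=p_k$. For example, the slow schedule begins as
follows.
\begin{center}
\begin{tabular}{r|*{15}{c}}
$t$ &1&2&3&4&5&6&7&8&9&10&11&12&13&14&15\\ \hline
card &1&2&1&2&3&1&3&2&4&3&4&1&2&4&3\\
$N(t)$ &1&2&2&2&3&3&3&3&4&4&4&4&4&4&4
\end{tabular}
\end{center}
Gap 2 of card 3 shows the cards $2,4,3$, and indeed $Q_3(2)=3+3-4=2$.

\section{The Continuous Model}

Fix $\alpha>0$. We construct the candidate limit and show that it is the only
solution of a continuous version of Lemma~\ref{l:count}.

\begin{definition}
A \emph{profile} is a solution on $0\le v<1$ of
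\begin{equation}\label{e:ode}
\frac{dx}{dv}=-\frac{\alpha xq}{w-vq},\qquad
\frac{dw}{dv}=-\frac{\alpha xw}{w-vq},\qquad q=x+v^\alpha-1,
\end{equation}
with $x(0)=1$ and $w>x$, such that $w-x\to0$ as $v\to1$. We write
$\kappa_\alpha=w(0)$.
\end{definition}

For $\alpha=1$, eliminating $w$ gives equation (7) of~\cite{ni}.

\begin{lemma}\label{l:profile}
A profile exists. In any profile, $q>0$ for $v>0$, and $x$ decreases from $1$ to
$0$. Regard $v$, $w$, $q$ and $u=1-v^\alpha=x-q$ as functions of $x\in(0,1)$.
Then $w/x$ is increasing, $w/x\to1$ as $x\to0$, and
\begin{equation}\label{e:prof}
w'=\frac wq=v-\alpha xv',\qquad
\kappa_\alpha=(1+\alpha)\int_0^1v\,dx,\qquad xu'\ge2u .
\end{equation}
\end{lemma}

\begin{proof}
Solve (\ref{e:ode}) with $x(0)=1$ and $w(0)=\kappa>1$. The function $q$ satisfies
a linear equation $dq/dv=\alpha v^{\alpha-1}-A(v)q$ with $q(0)=0$, so $q>0$ for
$v>0$. As long as $w\ge x$ and $v<1$, we have $w-vq\ge w-q\ge1-v^\alpha>0$. So the
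solution continues, $x$ and $w$ decrease, and
\[
-\alpha\le\frac{d(w-x)}{dv}=-\alpha x\,\frac{w-q}{w-vq}<0 .
\]
The set of $\kappa$ for which $w-x$ vanishes at some $v<1$ is open. It contains
all $\kappa$ near $1$, because the derivative above is $-\alpha$ at $v=0$. The
set of $\kappa$ for which $w-x$ stays positive and has a positive limit at $v=1$
is also open, and contains all $\kappa>1+\alpha$. These sets are disjoint, so
some $\kappa>1$ lies in neither. It gives a profile.

With $x$ as the variable, (\ref{e:ode}) becomes the first formula
in~(\ref{e:prof}). If $x$ tended to $x_0>0$, the solution would reach
$(v,w)=(1,x_0)$. The system is regular there, and its only solution through this
point is $v=1$, $w=x$. Hence $x\to0$. Since $q<x$, the ratio $w/x$ increases, and
it has a limit $\lambda\ge1$ at $0$. Then $-\alpha xv'\ge\lambda-1$, so
$\lambda=1$ because $v$ is bounded. Integrating $w'=v-\alpha xv'$ gives the
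formula for $\kappa_\alpha$.

It remains to prove $xu'\ge2u$. Put $y=1-u$, $\beta=1-1/\alpha$ and
$\omega=y^\beta w/q=y+xu'$. We must show that $\omega\ge1+u$. We have
$\omega\ge xy/q\ge1$, because $xy-q=(1-x)(1-y)$. Also $\omega\ge w/v\to\infty$ as
$u\to1$. With dots for derivatives in $u$,
\begin{equation}\label{e:omega}
\dot q=\frac{x}{\omega-y}-1,\qquad
\frac{\dot\omega}{\omega}=\frac1q-\frac\beta y,\qquad
\frac{\ddot\omega}{\omega}
=\frac{1-\dot q-2\beta q/y}{q^2}-\frac{\beta(1-\beta)}{y^2}.
\end{equation}
Suppose the claim fails. Since $\omega\ge1$, there is then a point where
$\omega<1+u$ and $\dot\omega<1$. At any such point, $\dot\omega<1$ gives
$\beta q/y>1-q$, and so $0<\beta<1$. Moreover $\omega<1+u$ gives
$\dot q>x/(2u)-1\ge2q-1$, because $x\ge x^2=(q+u)^2\ge4qu$. Hence
$\ddot\omega<0$. Both inequalities therefore persist as $u$ increases, which
contradicts $\omega\to\infty$. \qed
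\end{proof}

Fix a profile. Below, $\xi$ is a rescaled card number, $s$ is the rescaled count
of card 1, and $f$ and $z$ stand for $c_i$ and $Q_i$. Let
$\gamma=\alpha/(1+\alpha)$.

\begin{lemma}\label{l:apriori}
Let $\xi>0$, and let $f$ be nondecreasing on $s>\xi^{1/\alpha}$ with
$0\le f\le s$. Suppose that $z=f^\alpha+\xi-s^\alpha\ge0$, and that $zf'\ge\xi$
almost everywhere. Then $z>0$ and, with $C$ depending only on $\alpha$,
\begin{equation}\label{e:bound}
0\le\frac1z-\frac1\xi\le Cs^{-\alpha}(1-\xi/s^\alpha)^{-\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
By scaling we may take $\xi=1$. As $z\le f^\alpha$, we have $f^\alpha f'\ge1$.
Hence $z\ge((1+\alpha)(s-1))^\gamma-(s^\alpha-1)$, which proves the bound for $s$
near $1$. Now put $d=1-z=s^\alpha-f^\alpha\in[0,1]$. Since
$(f/s)^{\alpha-1}\ge(f/s)^\alpha=1-ds^{-\alpha}$, almost everywhere
\[
d'\le\alpha s^{\alpha-1}\Bigl(1-\frac{1-ds^{-\alpha}}{1-d}\Bigr)
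\le-\alpha\bigl(s^{\alpha-1}-s^{-1}\bigr)d .
\]
We may integrate this, as $d$ is a smooth function minus a nondecreasing one. We
get $d\le s^\alpha\exp(1-s^\alpha)$, which covers all $s$ bounded away from $1$.
\qed
\end{proof}

\begin{definition}
A \emph{fluid solution} is a positive function $f(\xi,s)$ on
$\Omega=\{0<\xi<s^\alpha\}$ that is nonincreasing in $\xi$, is continuously
differentiable in $s$, and tends to $0$ as $s\downarrow\xi^{1/\alpha}$, such that
$z=f^\alpha+\xi-s^\alpha$ satisfies~(\ref{e:bound}) and
\[
\partial_sf=\frac Hz,\qquad\mbox{where}\quad
H(\xi,s)=\xi\exp\int_0^\xi\Bigl(\frac1{z(\eta,s)}-\frac1\eta\Bigr)d\eta .
\]
\end{definition}

By (\ref{e:bound}), $H/\xi$ lies between $1$ and a constant. For example, put
$x=\xi/s^\alpha$. Lemmas~\ref{l:profile} and~\ref{l:apriori} show that
$f_*=sv(x)$ is a fluid solution, with $z_*=s^\alpha q(x)$ and
$H_*=s^\alpha w(x)$.

\begin{theorem}\label{t:unique}
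The function $f_*$ is the only fluid solution.
\end{theorem}

\begin{proof}
We use the relative entropy method of Dafermos~\cite{da} and DiPerna~\cite{di}.
Let $f$ be a fluid solution. Put $h=H/H_*$, $\rho=f/f_*$ and
$\delta=z-z_*=f^\alpha-f_*^\alpha$, and define the nonnegative functions
\[
\Phi=h-1-\ln h,\qquad
\Psi=\int_{f_*}^{f}(y^\alpha-f_*^\alpha)\,dy,\qquad E=\frac{\Psi}{H_*z_*}.
\]
The equations for $f$ and $f_*$ give
\[
\partial_\xi\Phi=-\frac{(h-1)\delta}{zz_*},\qquad
\frac{\partial_s\Psi}{H_*z_*}
=\frac{h\delta}{zz_*}-\frac{\alpha f_*^\alpha(\rho-1)}{z_*^2}.
\]
By (\ref{e:prof}), $s\,\partial_s\ln(H_*z_*)=\alpha(xu'-2u)/q\ge0$. Using this,
then $z\le f^\alpha$, and then the convexity of $\rho^{-\alpha}$, we obtain
\[
z_*^2(\partial_\xi\Phi+\partial_sE)
\le\delta-\frac{\delta^2}{z}-\alpha f_*^\alpha(\rho-1)
\le f_*^\alpha\bigl(1-\rho^{-\alpha}-\alpha(\rho-1)\bigr)\le0 .
\]

Next we check the boundary terms. As $\xi\to0$ we have $\Phi\to0$. As
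$s\downarrow s_0=\xi^{1/\alpha}$, (\ref{e:bound}) shows that $f$ and $f_*$ are
$O((s-s_0)^{1-\gamma})$. Hence $\Psi=O(s-s_0)$ and $E\to0$. Also by
(\ref{e:bound}), $\partial_\xi\Phi=(h-1)(1/z-1/z_*)$ is absolutely integrable on
$\Omega\cap\{s\le S\}$. Fubini's theorem now gives
\[
\int_0^{S^\alpha}E(\xi,S)\,d\xi\le-\int_0^S\Phi(s^\alpha,s)\,ds\le0 .
\]
So $f(\cdot,S)=f_*(\cdot,S)$ almost everywhere. They agree everywhere, because
the first is monotone and the second is continuous. \qed
\end{proof}

\section{The Limit Shape}

\begin{theorem}\label{t:shape}
Let $p$ be nondecreasing and regularly varying with index $\alpha>0$. The profile
is unique and, as $t\to\infty$ with $n=c_1(t)$,
\[
N(t)\sim p_n,\qquad t\sim\frac{\kappa_\alpha}{1+\alpha}\,np_n,\qquad
\max_{i\le N(t)}\Bigl|\frac{c_i(t)}{n}-v\Bigl(\frac{i}{N(t)}\Bigr)\Bigr|\to0 .
\]
\end{theorem}

\begin{proof}
Uniqueness follows from Theorem~\ref{t:unique}. Let
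$\tau_R(s)=T_1(\lceil sR\rceil)$, so that $N(\tau_R(s))/p_R\to s^\alpha$, and let
$f_R(\xi,s)=c_{\lceil\xi p_R\rceil}(\tau_R(s))/R$. These functions are monotone
in each variable. By Helly's selection theorem, every sequence $R\to\infty$ has a
subsequence along which $f_R(\xi,s)\to f(\xi,s)$ for all $\xi>0$ and all rational
$s>0$. Extend $f$ to irrational $s$ by limits from the left. We show that $f$ is
a fluid solution.

We have $f=0$ for $\xi>s^\alpha$. On $\Omega$, Lemma~\ref{l:count}(b) gives
$s-\xi^{1/\alpha}\le f\le s$, and $Q_i\ge1$ gives $z\ge0$. For rational $s$, the
function $F(\xi,s)=\int_0^\xi f(\eta,s)\,d\eta$ is the limit of
$G_{\lceil\xi p_R\rceil}(\tau_R(s))/(Rp_R)$.

Let $s<s'$ be rational with $\xi<s^\alpha$, and write $\Delta$ for increments
from $s$ to $s'$. The interval $(\tau_R(s),\tau_R(s')]$ consists of
$R\Delta f+o(R)$ gaps of the card $i=\lceil\xi p_R\rceil$ and at most two partial
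gaps. The partial gaps contribute $O(p_R)$ to $G_i$. By Lemma~\ref{l:count}(c), a
gap that ends between $\tau_R(r)$ and $\tau_R(r')$, for rational $r<r'$,
satisfies
\[
f(\xi,r)^\alpha+\xi-r'^\alpha-o(1)\le Q_i/p_R\le
f(\xi,r')^\alpha+\xi-r^\alpha+o(1).
\]
Subdividing $[s,s']$ more and more finely, we get
\begin{equation}\label{e:mean}
\Delta f\cdot\inf_{[s,s']}z(\xi,\cdot)\le\Delta F
\le\Delta f\cdot\sup_{[s,s']}z(\xi,\cdot).
\end{equation}
By Lemma~\ref{l:count}(b), $\Delta F\ge\xi\Delta s$. Hence $z\,\partial_sf\ge\xi$
wherever the derivative exists, and Lemma~\ref{l:apriori}
gives~(\ref{e:bound}).

As a function of $\xi$, the increment $\Delta F$ is absolutely continuous with
derivative $\Delta f$, and $\Delta F/\xi\to\Delta s$ as $\xi\to0$. Therefore
\[
\ln\frac{\Delta F(\xi)}{\xi\,\Delta s}
=\int_0^\xi\Bigl(\frac{\Delta f(\eta)}{\Delta F(\eta)}-\frac1\eta\Bigr)d\eta .
\]
By (\ref{e:mean}), the integrand lies between the infimum and the supremum of
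$1/z(\eta,\cdot)-1/\eta$ on $[s,s']$, so it is bounded by~(\ref{e:bound}). Thus
locally $\Delta F=O(\Delta s)$, and then $\Delta f=O(\Delta s)$. So $f$ is
continuous in $s$ on $\Omega$ for every $\xi$. When $s$ and $s'$ tend to a common
point, dominated convergence gives $\Delta F/\Delta s\to H$, and (\ref{e:mean})
gives $\partial_sf=H/z$. This derivative is continuous in $s$.

For the boundary condition, take rational $s<\xi^{1/\alpha}<s'$ and sum
Lemma~\ref{l:count}(c) over the gaps of $i$ completed by time $\tau_R(s')$. In
the limit,
\[
\frac{f(\xi,s')^{1+\alpha}}{1+\alpha}-(s'^\alpha-\xi)f(\xi,s')
\le F(\xi,s')-F(\xi,s).
\]
The right side tends to $0$ as $s,s'\to\xi^{1/\alpha}$, because $f(\eta,\cdot)$
is continuous at $\xi^{1/\alpha}$ for all $\eta<\xi$. So $f(\xi,s')\to0$.

By Theorem~\ref{t:unique}, every subsequential limit equals $f_*$. Hence
$f_R(\xi,1)\to v(\xi)$, where $v=0$ on $[1,\infty)$. The convergence is uniform,
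since the functions are monotone, bounded by $1$, and have a continuous limit
with $v(0)=1$. Summing the counts gives $T_1(R)\sim Rp_R\int_0^1v$. The times
between $T_1(n)$ and $T_1(n+1)$ are covered by monotonicity, as
$p_{n+1}\sim p_n$. \qed
\end{proof}

From now on $\kappa=\kappa_1$. By (\ref{e:prof}), $1<\kappa<2$. A rough numerical
integration of (\ref{e:ode}) gives $\kappa\approx1.7$, in agreement with the
simulations in~\cite{ll}. No proof uses this value.

\begin{corollary}
In the slow schedule, $T_1(n)\sim T_n(1)\sim\kappa n^2/2$. As $T_i(k)\to\infty$,
the point $(i,k)/\sqrt{T_i(k)}$ approaches the curve
$\sqrt{2/\kappa}\,(x,v(x))$, $0\le x\le1$, under which the area is $1$.
\end{corollary}

\begin{corollary}
Theorem~\ref{t:shape} also holds, after renumbering finitely many cards, if
finitely many cards start with arbitrary positive counts.
\end{corollary}

\begin{proof}
Some card is viewed infinitely often and so is inserted arbitrarily deep. Hence
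every card is viewed infinitely often. Wait until all the cards with initial
counts have been viewed. Number the cards seen so far by decreasing count,
breaking ties from the top of the deck. The proof of Lemma~\ref{l:count} applies
from this time on, and nothing else about the deck was used. \qed
\end{proof}

\section{Rounds of the Slow Schedule}

In the rest of the paper $p_k=k+1$ and $\alpha=1$. Theorem~\ref{t:shape} has an
error of $o(n^2)$ time steps, so it says little about a single gap. We need a
finer description.

\begin{definition}
\emph{Round $n$} is the interval $(t_{n-1},t_n]$ of times with $N(t)=n$. It
contains $\ell_j(n)=G_j(t_n)-G_j(t_{n-1})$ views of the cards $1,\ldots,j$, and
its length is $L_n=\ell_n(n)$. View $k$ of card $j$ lies in round
$\nu_j(k)=N(T_j(k))$ and has \emph{deficit} $d_j(k)=\nu_j(k)-k$.
\end{definition}

Lemma~\ref{l:count}(c) now reads $Q_j(k)=j-d_j(k+1)$. So deficits are
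nonnegative, and view $n$ of card 1 lies in round $n$. During round $n$, no card
has yet been inserted below position $n+1$. Hence card $n+2$ is behind all seen
cards, and $\nu_j(k+1)\le\nu_j(k)+1$. It follows that every card $j\le n$ is
viewed in round $n$, and $\ell_j(n)\ge j$. The deficit starts at $j-1$. It
\emph{drops} by one when two consecutive views lie in the same round, and
otherwise stays the same.

Let $r_j(k)=G_j(t_{\nu_j(k)})-G_j(T_j(k))$ count the views of the cards
$1,\ldots,j$ that remain in the round. If there is no drop between views $k$ and
$k+1$, then $r_j(k)<Q_j(k)$ and
\begin{equation}\label{e:drift}
r_j(k+1)=r_j(k)+\ell_j(\nu_j(k)+1)-Q_j(k)\ge r_j(k)+d_j(k).
\end{equation}

\begin{theorem}\label{t:sync}
In the slow schedule, if $k>j(2+\ln j)$, then $d_j(k)=0$ and the cards
$1,\ldots,j$ have equal counts at time $T_j(k)$.
\end{theorem}

\begin{proof}
Suppose that $m+1\ge2$ views have deficit $d\ge1$. At the last but one of them,
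$(m-1)d\le r_j<j-d$. So at most $\lceil j/d\rceil$ views have deficit $d$, and we
sum over $d<j$. If $d_j(k)=0$, then $k=c_j\le c_1\le N=k$ at time $T_j(k)$. \qed
\end{proof}

To compare neighbouring cards, define their \emph{distance} and their \emph{lag}
by
\[
\sigma_j(k)=G_j(T_{j+1}(k))-G_j(T_j(k)),\qquad g_j(k)=\nu_{j+1}(k)-\nu_j(k).
\]
Both are nonnegative. Over gap $k-1$ of card $j+1$, the function $G_j$ grows by
$j-d_{j+1}(k)$. Over gap $k-1$ of card $j$, it grows by $j-d_j(k)$. Hence
\begin{equation}\label{e:sigma}
\sigma_j(1)=L_j-1,\qquad\sigma_j(k)=\sigma_j(k-1)-g_j(k).
\end{equation}
Counting the complete rounds between the two views gives
\begin{equation}\label{e:lag}
\sigma_j(k)\ge r_j(k)+(g_j(k)-1)j\qquad\mbox{whenever } g_j(k)\ge1 .
\end{equation}

\section{Mixing of Phases}

The number of views of each card within a gap carries a rounding error, and these
errors could add up to the order of the gap itself. We show that they cancel,
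first in most rounds and then at all times.

Recall that $\omega=w/q=v+xu'$. By (\ref{e:omega}),
$xu''=\omega'=\omega u'/q>0$, so $\omega$ and $u'$ are strictly increasing. By
Theorem~\ref{t:shape}, uniformly for $t$ in round $n$ and $j\le n$,
\begin{equation}\label{e:macro}
c_j(t)=nv(j/n)+o(n),\qquad G_j(t)=n^2\int_0^{j/n}v+o(n^2).
\end{equation}
Consequently a gap of $j$ that meets round $n$ has $Q_j=nq(j/n)+o(n)$.

\begin{definition}
For $T_j(k)\le t<T_j(k+1)$, the \emph{phase} of card $j$ is
\[
\varphi_j(t)=k+\frac{G_j(t)-G_j(T_j(k))}{Q_j(k)},
\]
so that $\lfloor\varphi_j(t)\rfloor=c_j(t)$. A set of times is \emph{mixed} if,
as $t\to\infty$ in the set, the numbers $\varphi_j(t)$ are equidistributed on
every $[a,b]\subset(0,1)$ with $R=N(t)$.
\end{definition}

Let $t<t'$ lie in rounds $n+O(1)$, and put
\[
X_j=G_j(t')-G_j(t),\qquad Y_j=\frac{X_j}{n\,w(j/n)} .
\]
Uniformly for $j/n$ in a compact subset of $(0,1)$,
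\begin{equation}\label{e:phase}
\varphi_j(t')-\varphi_j(t)=(1+o(1))\frac{X_j}{n\,q(j/n)}
=(1+o(1))\,\omega(j/n)Y_j .
\end{equation}
Now $X_j-X_{j-1}=\lfloor\varphi_j(t')\rfloor-\lfloor\varphi_j(t)\rfloor$.
Together with $w'=w/q$, this yields
\begin{equation}\label{e:step}
Y_j-Y_{j-1}=\frac{\{\varphi_j(t)\}-\{\varphi_j(t')\}+o(Y_j)}{n\,w((j-1)/n)} .
\end{equation}
If $t$ and $t'$ belong to a mixed set, both fractional parts average to $1/2$ on
every subrange. In that case, over $an\le j\le bn$,
\begin{equation}\label{e:flat}
\max_jY_j-\min_jY_j=o\bigl(1+\max_jY_j\bigr).
\end{equation}

\begin{lemma}\label{l:most}
There is a set $\mathcal N$ of density one such that
$\{t_n:n\in\mathcal N\}$ is mixed.
\end{lemma}

\begin{proof}
Fix $h\ne0$, $0<a<b<1$ and $\varepsilon>0$. Call $n$ \emph{bad} if
$|\sum_{an<j\le bn}e(h\varphi_j(t_n))|>\varepsilon n$. By a diagonal argument
over rational parameters, it suffices to show that the bad $n$ have density zero.

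Fix large $K$ and $M$, and call $n$ \emph{short} if $t_{n+M}-t_n\le KMn$. Since
$t_n\sim\kappa n^2/2$, partial summation gives
$\sum_{n\le R}(t_{n+M}-t_n)/n\sim\kappa MR$. So the $n$ that are not short have
upper density at most $2/K$.

Let $n$ be large and short. For $1\le m\le M$ take $t=t_n$ and $t'=t_{n+m}$, and
let $Y^m(x)$ interpolate the values $Y_j$ linearly at $x=j/n$. On $[a,b]$ these
values stay bounded as $n\to\infty$. Hence, by (\ref{e:step}), $Y^m$ has
Lipschitz constant at most $3/a$ there for large $n$. Put $y_m=Y^m(a)$. From
$\ell_j\ge j$ and $w(a)\le\kappa a$ we get $y_{m+1}-y_m\ge1/2$. If $n+m$ is bad,
then (\ref{e:phase}) gives
\[
\Bigl|\int_a^bU(x)Z_m(x)\,e(hy_m\omega(x))\,dx\Bigr|>\frac\varepsilon2,
\]
where $U(x)=e(h\varphi_{\lceil xn\rceil}(t_n))$ and
$Z_m=e(h\omega\cdot(Y^m-y_m))$.

The Lipschitz constant of $Z_m$ is bounded in terms of $h,a,b$. So $Z_m$ is
uniformly within $\varepsilon/4$ of a member $Z$ of a finite family of functions
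of modulus one, which does not depend on $K$, $M$ or $n$. Since $\omega'>0$,
integration by parts shows that the inner product of $e(hy_m\omega)$ and
$e(hy_{m'}\omega)$ in $L^2[a,b]$ is $O(1/(1+|m-m'|))$. Their Gram matrix
therefore has norm $O(\ln M)$. As in the large sieve, for each $Z$,
\[
\sum_{m=1}^M\Bigl|\int_a^bUZ\,e(hy_m\omega)\,dx\Bigr|^2=O(\ln M).
\]
Thus only $O(\ln M)$ of $n+1,\ldots,n+M$ are bad, with a constant independent of
$K$ and $M$. Averaging over $n$, the bad numbers have upper density at most
$2/K+O(\ln M/M)$. Now let $K,M\to\infty$. \qed
\end{proof}

\begin{lemma}\label{l:rounds}
There is a set $\mathcal J$ of density one along which $L_j/j\to\kappa$.
Moreover, fix $1<s_1<s_2$ and let $j\to\infty$ through all integers. Then
$\ell_j(n)=nw(j/n)+o(j)$ for all but $o(j)$ values $n\in[s_1j,s_2j]$.
\end{lemma}

\begin{proof}
If $n-1,n\in\mathcal N$, apply (\ref{e:flat}) to round $n$. At
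$j=\lceil an\rceil$ we have $Y_j\ge a/w(a)-o(1)$, and $a/w(a)\to1$ as $a\to0$.
Since $\ell_j(n)$ is nondecreasing in $j$ and $w$ is continuous on $[0,1]$, we
get $\ell_j(n)-nw(j/n)\ge-o(n)$ uniformly in $j\le n$. For the other $n$, which
have density zero, this difference is at least $-2n$.

On the other hand, the derivative of $n^2\int_0^{j/n}v$ in $n$ is $nw(j/n)$. So
by (\ref{e:macro}) the differences sum to $o(j^2)$ over $n\in[s_1j,s_2j]$. Hence
their absolute values also sum to $o(j^2)$, which is the second claim. In the
same way, $t_R\sim\kappa R^2/2$ gives $\sum_{n\le R}|L_n-\kappa n|=o(R^2)$, which
is the first. \qed
\end{proof}

Next we show that the length of round $j$ determines the later distance between
cards $j$ and $j+1$. This turns a statement about most rounds into a statement
about most cards at all times. Put
\[
S(x)=\frac{qu'}{x}=\frac{w-vq}{x^2}.
\]
Then $S(1)=\kappa$, and differentiation using (\ref{e:prof}) gives $S'/S=1/(xq)$.

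\begin{lemma}\label{l:dist}
Fix $0<a<b<1$. Let $t$ lie in round $n$, let $x=j/n\in[a,b]$, and let
$k=c_{j+1}(t)$. Then, uniformly as $n\to\infty$,
\begin{enumerate}
\item[(a)] $\sigma_j(k)\ge jS(x)/\kappa-o(j)$;
\item[(b)] if $j\in\mathcal J$, then $\varphi_j(t)-\varphi_{j+1}(t)=u'(x)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to argue along subsequences, so assume that
$L_j/j\to\lambda\in[1,\infty]$. By (\ref{e:lag}), $g_j(l)\le1+\sigma_j(l)/j$ for
all $l$. Hence $\sigma_j(l)+j\ge(\sigma_j(l-1)+j)/(1+1/j)$. If $\lambda=\infty$,
then $k\le j/a$ gives $\sigma_j(k)/j\to\infty$. So (a) holds and (b) does not
apply.

Let $\lambda<\infty$. Then $\sigma_j=O(j)$ and $g_j=O(1)$, so $\sigma_j$ has
bounded steps. Put $k_n=c_{j+1}(t_n)$. By (\ref{e:macro}) and the
Arzel\`a--Ascoli theorem, we may assume that
$\sigma_j(k_{\lceil sj\rceil})/j\to\zeta(s)$ uniformly for bounded $s>1$, where
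$\zeta$ is continuous and $\zeta(1+)=\lambda$. By the definitions,
\[
G_j(t)-G_j(T_j(k))=\sigma_j(k)+Q_{j+1}(k)\{\varphi_{j+1}(t)\}.
\]
This is $O(j)$, so $T_j(k)$ lies only $O(1)$ rounds before $t$. Also
$k=k_n+o(j)$. Applying (\ref{e:phase}) between $T_j(k)$ and $t$, we obtain
\begin{equation}\label{e:diff}
\varphi_j(t)-\varphi_{j+1}(t)=\delta(n/j)+o(1),\qquad
\delta(s)=\frac{\zeta(s)}{s\,q(1/s)},
\end{equation}
whenever $n/j$ lies in a compact subset of $(1,\infty)$.

To identify $\zeta$, fix $1<s_1<s_2$ and put $n_1=\lceil s_1j\rceil$,
$n_2=\lceil s_2j\rceil$. By Lemma~\ref{l:rounds} and (\ref{e:phase}),
$\varphi_j(t_n)-\varphi_j(t_{n-1})=\omega(j/n)+o(1)$ for all but $o(j)$ values
$n\in[n_1,n_2]$. By Lemma~\ref{l:equi} with $R=j$, the numbers $\varphi_j(t_n)$,
indexed by $n$, are equidistributed on $[s_1,s_2]$. The function
$\lfloor\varphi\rfloor-\lfloor\varphi-\delta\rfloor$ is monotone in $\delta$ and
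has mean $\delta$ over a period of $\varphi$. So (\ref{e:diff}) gives
\[
\sum_{n_1\le n<n_2}\bigl(c_j(t_n)-c_{j+1}(t_n)\bigr)
=j\int_{s_1}^{s_2}\delta(s)\,ds+o(j).
\]
The left side counts the pairs $(l,n)$ with $\nu_j(l)\le n<\nu_{j+1}(l)$ and
$n_1\le n<n_2$. Each $l$ and each $n$ in or near this range belongs to $O(1)$
pairs. So the count equals $\sum_{k_{n_1}<l\le k_{n_2}}g_j(l)+O(1)$. By
(\ref{e:sigma}), this is $j(\zeta(s_1)-\zeta(s_2))+o(j)$.

Hence $\zeta'=-\zeta/(s\,q(1/s))$. The function $S(1/s)$ solves the same linear
equation, so $\zeta(s)=(\lambda/\kappa)S(1/s)$. Part (a) follows from
$\lambda\ge1$. In part (b) we have $\lambda=\kappa$, and so
$\delta(1/x)=u'(x)$. \qed
\end{proof}

\begin{theorem}\label{t:mixed}
In the slow schedule, the set of all times is mixed.
\end{theorem}

\begin{proof}
The set $\mathcal J$ has density one and $u'$ is strictly monotone. So
Lemma~\ref{l:dist}(b) supplies the hypothesis of Lemma~\ref{l:equi}. \qed
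\end{proof}

\section{The Oldest and the Newest Cards}

Theorem~\ref{t:mixed} does not cover the cards with $j/n$ near $0$ or $1$, so we
treat them separately. First we show that old cards stay well apart.

\begin{lemma}\label{l:apart}
There is $n_0$ such that $\sigma_j(k)\ge2d_j(k)$ whenever
$\nu_j(k)\ge\max(5j,n_0)$.
\end{lemma}

\begin{proof}
For any finite set of $j$ this follows from Theorem~\ref{t:sync}, so let $j$ be
large. Consider the views with $4j\le\nu_j(k)<5j$, and put $x=j/\nu_j(k)$. By
(\ref{e:macro}), $d_j(k)=ju(x)/x+o(j)$ and $g_j(k)=o(j)$. We have
$S\ge(x-q)/x^2\ge4u/x$. Lemma~\ref{l:dist}(a) at time $T_{j+1}(k)$, together with
$\kappa<2$, therefore gives $\sigma_j(k)\ge2d_j(k)$ in this range.

By (\ref{e:prof}), $u/x^2$ is nondecreasing. Hence $u\le x^2$, which gives
$2d_j(k)\le j$ in this range. Also $u/x$ is strictly increasing, so the deficit
drops somewhere in the range. By induction on the deficit, it now suffices to
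prove the following claim.

\emph{Suppose the deficit drops from $d$ to $d-1$ between views $k$ and $k+1$,
where $2d\le j$ and $\sigma_j(k)\ge2d$. Then $\sigma_j(l)\ge2(d-1)$ for every
view $l$ of deficit $d-1$.}

Let $m$ be the last index in $(k,l]$ such that either $g_j(m)\ge2$, or $g_j(m)=1$
and $m\ge k+3$. If there is none, put $m=k$. From $m$ to $l$, the distance can
decrease only at the indices $k+1$ and $k+2$, and by at most one at each. If
$m=k$, we are done. If $m>k$ and $g_j(m)\ge2$, then $\sigma_j(m)\ge j\ge2d$ by
(\ref{e:lag}), and we are done again. Otherwise $m\ge k+3$, and there is no drop
between views $k+1$ and $m$. Then (\ref{e:lag}) and (\ref{e:drift}) give
$\sigma_j(l)=\sigma_j(m)\ge r_j(m)\ge2(d-1)$. \qed
\end{proof}

From now on, $J$ is gap $k$ of card $i$ and $n=\nu_i(k)\ge k$. So $J$ lies within
rounds $n$ and $n+1$. The numbers $X_j$ and $Y_j$ refer to $t=T_i(k)$ and
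$t'=T_i(k+1)$.

\begin{lemma}\label{l:old}
If $n\ge n_0$ and $i\le j\le n/5$, then $j-i\le X_j\le j+k-c_j(T_i(k))$.
\end{lemma}

\begin{proof}
The lower bound follows from Lemma~\ref{l:count}(b). Call $(m,l)$ a \emph{repeat}
if $T_m(l)$ and $T_m(l+1)$ both lie in $J$. Then $X_j$ is at most $j$ plus the
number of repeats with $m\le j$. Every such repeat has $m>i$ and
$c_j(T_i(k))<l<k$. So it suffices to show that they have distinct values of $l$.

Suppose not. By Lemma~\ref{l:count}(a), there are then repeats $(m,l)$ and
$(m+1,l)$ with $m<j$. Choose $m$ minimal, and then $l$ minimal. The repeats
$(m',l')$ with $m'\le m$ have distinct values of $l'$. Moreover $l'\ge l$, since
otherwise $T_{m'}(l')\le T_m(l-1)$ would make $(m,l-1)$ and $(m+1,l-1)$ repeats.
Hence $X_m\le m+k-l$.

On the other hand, $J$ contains $[T_m(l),T_{m+1}(l+1)]$. We have $d_m(l)\ge n-l$
and $d_{m+1}(l+1)\le n-l$. So Lemma~\ref{l:apart} gives
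\[
X_m\ge\sigma_m(l)+Q_{m+1}(l)\ge2(n-l)+m+1-(n-l)>m+k-l,
\]
which is a contradiction. \qed
\end{proof}

\begin{lemma}\label{l:new}
Fix $0<\varepsilon\le1/5$ and let $m=\max(i,\lceil(1-\varepsilon)n\rceil)$. As
$k\to\infty$,
\[
X_m\le|J|\le\bigl(1+O(\sqrt\varepsilon)+o(1)\bigr)(X_m+n-m).
\]
\end{lemma}

\begin{proof}
The lower bound is clear. Let $m<j<n$, and let gap $l$ of card $j$ end in $J$.
Put $Q=Q_j(l)$ and $\mu=\nu_j(l+1)-j$. Then $n-j\le\mu\le j/4$ and $l<Q+\mu$. The
first $l$ gaps of $j$ contain at least $\mu j$ views of the cards $1,\ldots,j$,
and $Q_j$ is nondecreasing. Hence $(Q+\mu)Q\ge\mu j$. As
$\mu\le\frac12\sqrt{\mu j}$, this forces
$Q\ge\frac12\sqrt{\mu j}\ge\frac13\sqrt{n(n-j)}$. Therefore
\[
X_j-X_{j-1}\le1+\frac{3X_j}{\sqrt{n(n-j)}} .
\]
The coefficients $3/\sqrt{n(n-j)}$ are $o(1)$ and sum to at most
$6\sqrt\varepsilon$. Iterating gives
$X_{n-1}\le(1+O(\sqrt\varepsilon))(X_m+n-m)$.

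For $j\in\{n,n+1\}$, a gap $l$ of $j$ inside $J$ has $Q_j(l)\ge l$. So these two
cards have only $O(\sqrt{|J|})$ views in $J$. This is $o(|J|)$, because
$|J|\ge k+1$. \qed
\end{proof}

\section{Application to Spacing Constraints}

Define $P(x)=\kappa/(v(x)\omega(x))$. By (\ref{e:omega}), the derivative of
$\ln(v\omega)$ in $u$ is $1/q-1/v>0$. As $x\to0$, we have $\omega\to1$, since
$w/x\to1$ and $u\le x^2$. As $x\to1$, we have $v\omega=vw/q\to\kappa$, since
$dx/dv=0$ at $v=0$. So $P$ extends to a continuous decreasing function on $[0,1]$
with $P(0)=\kappa$ and $P(1)=1$.

\begin{theorem}\label{t:gaps}
In the slow schedule, uniformly in $i$ as $k\to\infty$,
\[
T_i(k+1)-T_i(k)=\Bigl(P\Bigl(\frac{i}{N(T_i(k))}\Bigr)+o(1)\Bigr)k .
\]
In particular, $\max_i\,(T_i(k+1)-T_i(k))\sim\kappa k$, and the $k$th gap of
every fixed card has length asymptotic to $\kappa k$.
\end{theorem}

\begin{proof}
By compactness, we may assume that $i/n\to x\in[0,1]$.

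Suppose that $x=1$. Then $m=i$ in Lemma~\ref{l:new}, and
$X_i+n-i=Q_i(k)+n-i\le k+1\le|J|$. Letting $\varepsilon\to0$ gives $|J|/k\to1$.

Suppose that $x<1$. By Theorem~\ref{t:mixed}, (\ref{e:flat}) applies to $J$. We
claim that $Y_j\to1/\omega(x)$ uniformly for $j/n$ in compact subsets of $(0,1)$.
If $x>0$, this follows from $X_i=Q_i(k)=nq(x)+o(n)$. If $x=0$, take
$j=\lceil an\rceil$ with $0<a<1/5$. Lemma~\ref{l:old} and (\ref{e:macro}) give
\[
\frac{a}{w(a)}-o(1)\le Y_j\le\frac{a+u(a)}{w(a)}+o(1).
\]
Both bounds tend to $1=1/\omega(0)$ as $a\to0$, so (\ref{e:flat}) proves the
claim.

For small $\varepsilon$ in Lemma~\ref{l:new}, we thus have
$X_m/n\to w(1-\varepsilon)/\omega(x)$. Letting $\varepsilon\to0$ gives
$|J|/n\to\kappa/\omega(x)$. Finally, $k/n\to v(x)>0$ by (\ref{e:macro}). \qed
\end{proof}

\begin{corollary}
Let $a_k\le k+1\le b_k$ for all $k$. If $\liminf b_k/k>\kappa$, then the slow
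schedule satisfies $a_k\le T_i(k+1)-T_i(k)\le b_k$ for all but finitely many
pairs $(i,k)$. This applies to $b_k=2k$. If $\liminf b_k/k<\kappa$, then every
card violates the constraint infinitely often.
\end{corollary}

\begin{proof}
Every $k$th gap has length at least $k+1$, and Theorem~\ref{t:gaps} deals with
all large $k$. Fix $k$. If $\nu_i(k+1)>i$, then
$i\le\sum_{l\le k}Q_i(l)\le k(k+1)$. For all larger $i$, gap $k$ lies in round
$i$ and has length $Q_i(k)=k+1$ (see also~\cite[Theorem 3.11]{ll}). \qed
\end{proof}

\section{Conclusions}

For nondecreasing, regularly varying depths of positive index, a flashcard
schedule has a limit shape that depends only on the index. For the slow schedule,
the narrowest windows it satisfies are $[k+1,(\kappa+o(1))k]$ with $\kappa<2$,
and it shows $(1+o(1))\sqrt{2t/\kappa}$ distinct cards in $t$ steps.

Three questions remain open. Our proof gives no explicit threshold, so it does
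not exclude finitely many exceptions to the bound $2k$. Conjecture~4.5
of~\cite{ll} also asserts that every rescaled point lies outside the limit curve,
and we prove only the convergence. Finally, we have not determined the individual
gaps for depths other than $k+1$.

\end{document}
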